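# Overfitting of least-squares models under Kling-Gupta validation

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study the split-sample test when models are fitted by least squares and ranked by their Kling-Gupta efficiency (KGE) on validation data. Observations are independent with finite fourth moments. With samples of comparable size, the test chooses between two regular, correctly specified nonlinear models with limiting probability 1/2 each, however many more parameters one of them has.

For nested linear models with a regular design and errors independent of the predictors, we find the limit law of the selected size. Let $n$ be the training size and $\rho$ the best attainable correlation, and let sufficiently many candidates be offered. The test retains of order $n^{2/3}$ superfluous predictors if $\rho>1/2$ and of order $n^{6/7}$ if $\rho=1/2$. For Gaussian predictors it retains of order $n$ if $\rho<1/2$. Enlarging the validation sample does not change these orders, whereas the Nash-Sutcliffe efficiency (NSE) retains a number that is bounded in probability. The first two laws also hold for smooth regression functions that belong to no candidate model. When a finite true model exists, rescaling the candidates before validation restores a bounded selected size.

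**Keywords**: cube root asymptotics; Kling-Gupta efficiency; model selection; Nash-Sutcliffe efficiency; overfitting; split-sample test

## 1. Introduction

The split-sample test is the usual safeguard against overfitting in hydrologic modeling. Candidate models are fitted to one part of a record and scored on another (Klemeš 1986). Two scores dominate. The first is the Nash-Sutcliffe efficiency (Nash and Sutcliffe 1970),

$$\mathrm{NSE}=1-\mathrm{MSE}/s_y^2,\tag{1.1}$$

where MSE is the mean squared error and $s_y^2$ is the variance of the observations. The second is the Kling-Gupta efficiency (Gupta et al. 2009),

$$\mathrm{KGE}=1-\sqrt{L_{\rm KG}},\qquad L_{\rm KG}=(1-\beta)^2+(1-\alpha)^2+(1-r)^2.\tag{1.2}$$

Here $\beta$ is the ratio of the predicted to the observed mean, $\alpha$ is the corresponding ratio of standard deviations, and $r$ is the correlation.

For squared error, it is well understood why validation restrains complexity. Each superfluous parameter adds estimation noise, and this noise raises the expected validation error (Zhang 1993; Shao 1993, 1997). Validation KGE is also used to choose among fitted models, alone or in a composite score (e.g., Farmani et al. 2026; Tehrani et al. 2026). We know of no corresponding theory for it.

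Tyralis and Papacharalampous (2026) began the study of KGE as an estimation criterion. They showed that the linear model with the highest KGE is the ordinary least squares (OLS) fit, rescaled to have the observed variance. They also showed that the training and test scores of a fixed linear model share a limit. All correctly specified models fitted by the same method have the same limit, so this does not determine which of them validation will choose.

Our starting point is a detail of their calculation: for an OLS fit, the variability and correlation terms of $L_{\rm KG}$ are equal. Estimation noise lowers the first term and raises the second, and the equality makes the two changes cancel to first order. The usual penalty for complexity is therefore absent. We determine what takes its place. For independent observations, the contributions are as follows.

(i) For two regular, correctly specified nonlinear least-squares models with free output scale and offset, KGE validation on a sample of comparable size is asymptotically a fair coin toss (Section 3.2).

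(ii) For nested OLS models with a regular design and errors independent of the predictors, we classify smooth moment-based scores by the size of the model that they select (Section 3.3). For KGE we obtain explicit limit laws and a phase transition at $\rho=1/2$ (Section 3.4).

(iii) In the same setting we allow a smooth regression function outside every candidate. For $\rho>1/2$ and sufficiently many candidates, the excess squared error is of exact order $n^{-1/3}$ under KGE validation, against $o_p(n^{-2/3})$ under NSE validation (Section 3.5).

(iv) When a finite true model exists, validating Kling-Gupta regressions in place of OLS fits keeps the selected size bounded. It also attains the largest possible population KGE up to $O_p(1/n)$ (Section 3.6).

Section 2 gives the setting and Section 3 the results. Section 4 evaluates the formulas, Section 5 relates them to earlier work, and Section 6 concludes. Appendix A collects notation and cited results, and Appendix B contains the proofs.

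## 2. Theoretical background

This section describes the sampling scheme (Section 2.1), the scores (Section 2.2) and the nested candidates (Section 2.3).

### 2.1 The split-sample test

Let $x$ be an input and $y$ a real response with $\mathbb E y^4<\infty$ and mean $\mu\ne0$. Our scores do not depend on the unit of measurement, so we take $\operatorname{Var}y=1$. Put

$$m(x)=\mathbb E[y\mid x],\qquad \varepsilon=y-m(x),\qquad \rho^2=\operatorname{Var}m(x),\qquad \sigma^2=1-\rho^2,\tag{2.1}$$

and assume $0<\rho<1$. No function of $x$ has correlation above $\rho$ with $y$, so none has population KGE above $\rho$.

The training and validation samples consist of $n$ and $k$ mutually independent copies of $(x,y)$. Limits are taken as $n\to\infty$ with $n/k\to\lambda\in[0,\infty)$. These assumptions hold throughout.

The excess error of a fitted predictor $z$ is $R(z)=\mathbb E(z(x)-m(x))^2$, with $z$ held fixed. Its population NSE is $\rho^2-R(z)$.

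### 2.2 Moment-based loss functions

From the validation sample, compute

$$\xi(z)=(\beta,A,C,D),\qquad A=\alpha^2,\quad C=\alpha r,\quad D=\bar y/s_y.\tag{2.2}$$

A *moment-based loss* has the form $L(z)=\Lambda(\xi(z))$. We require that $\Lambda$ be twice continuously differentiable on $\{\beta>0,\,A>0,\,D\ne0\}$ and that $t\mapsto\Lambda(1,t,t,\mu)$ be strictly decreasing on $(0,1)$.

Examples are $L_{\rm KG}$, its correlation term $(1-r)^2$, and

$$1-\mathrm{NSE}=1+A-2C+D^2(1-\beta)^2,\qquad 1-\mathrm{CCC}=1-\frac{2C}{1+A+D^2(1-\beta)^2},$$

where CCC is the concordance correlation coefficient of Lin (1989). The statistics of the regression function satisfy $\xi(m)\to\xi_*=(1,\rho^2,\rho^2,\mu)$.

### 2.3 Nested linear models

Let $x_0=1,x_1,x_2,\dots$ be linearly independent functions of the input. Gram-Schmidt orthonormalization does not change their nested spans, so we take them to be orthonormal in $L^2$. Write $a_j=\mathbb E[x_jy]$. We assume $a_1\ne0$, so that no candidate is asymptotically constant.

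Let $z_p$ be the OLS fit on $x_0,\dots,x_p$. The test selects

$$\hat p=\operatorname*{arg\,min}_{1\le p\le J}L(z_p),\qquad J=J_n\to\infty,\tag{2.3}$$

with ties resolved in favor of the smallest model. Let $G_p$ and $H_p$ be the training and validation second-moment matrices of $(x_0,\dots,x_p)$. We use three conditions.

**(D1)** The error $\varepsilon$ is independent of $x$.

**(D2)** $\sup_j\mathbb E x_j^4<\infty$, and $p^{-1}\sum_{j\le p}x_j^2\to1$ in probability.

**(D3)** For some constant $K$, the eigenvalues of $G_J$ and $H_J$ lie in $[1/K,K]$ with probability tending to one. For every deterministic $p\le J$ with $p=o(n)$, the operator norms $\|G_p-I\|$ and $\|H_p-I\|$ tend to zero in probability. So does the largest training value of $n^{-1}\sum_{j\le p}x_j^2$.

Appendix A verifies (D2) and (D3) for two designs:

- Jointly Gaussian predictors, with $J\le\gamma\min(n,k)$ for some $\gamma<1$.
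- The cosine basis $x_j=\sqrt2\cos(\pi jx)$, with $x$ uniform on $[0,1]$ and $J\log J=o(n)$.

## 3. Kling-Gupta validation

Section 3.1 introduces the function that governs the results. Section 3.2 treats nonlinear models of fixed size, and Sections 3.3–3.6 treat growing nested families.

### 3.1 The response of a loss to noise

Adding independent centered noise of variance $v$ to $m$ increases the population value of $A$ by $v$ and leaves the other statistics unchanged. We call

$$h(v)=\Lambda(1,\rho^2+v,\rho^2,\mu)-\Lambda(\xi_*)\tag{3.1}$$

the *noise profile* of the loss.

For the Kling-Gupta loss, the identity $(1-\alpha)^2+(1-r)^2=(\alpha+r-1)^2+1-2\alpha r$ gives

$$h(v)=(s(v)-1)^2-(2\rho-1)^2,\qquad s(v)=2\rho+\frac{(\sqrt{\rho^2+v}-\rho)^2}{\sqrt{\rho^2+v}}.\tag{3.2}$$

The function $s$ is strictly increasing, and $s(v)-2\rho\sim v^2/(4\rho^3)$ as $v\downarrow0$. If $\rho\ge1/2$, then $h>0$ on $(0,\infty)$. If $\rho<1/2$, then $h$ decreases until $s(v)=1$ and increases afterwards. Its minimum is then at

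$$v_*=\tfrac12\left(1+\sqrt{1-4\rho^2}\right)-2\rho^2.\tag{3.3}$$

**Table 1.** Noise profiles near zero. The first three are positive for all $v>0$.

| Loss | Leading term of $h(v)$ |
|---|---|
| $1-\mathrm{NSE}$ | $v$ |
| $1-\mathrm{CCC}$ | $2\rho^2v/(1+\rho^2)^2$ |
| $(1-r)^2$ | $(1-\rho)v/\rho$ |
| $L_{\rm KG}$, $\rho\ne1/2$ | $(2\rho-1)v^2/(2\rho^3)$ |
| $L_{\rm KG}$, $\rho=1/2$ | $4v^4$ |
| $L_{\rm KG}$ with positive weight $w\ne1$ on $(1-\alpha)^2$ | $(1-w)(1-\rho)v/\rho$ |

Random fluctuations are governed by the gradient of the loss at $\xi_*$. With partial derivatives taken there, put

$$\psi=\Lambda_\beta/\mu+2\Lambda_A(m-\mu)+\Lambda_C(y-\mu),\qquad \omega^2=\lambda\,\mathbb E\psi^2+\mathbb E\big(\mathbb E[\psi\mid x]\big)^2.\tag{3.4}$$

The first term of $\omega^2$ comes from the validation sample and the second from the training sample. For $L_{\rm KG}$, the only nonzero partial derivative is $\Lambda_C=-2(1-\rho)/\rho$, so

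$$\omega=\frac{2(1-\rho)}{\rho}\sqrt{\lambda+\rho^2}.\tag{3.5}$$

### 3.2 Comparison of two nonlinear models

We call a model $f(x;\theta)$, $\theta\in\Theta\subseteq\mathbb R^d$, *regular* if it has the following properties.

- It is closed under $z\mapsto c_0+c_1z$ for $c_0\in\mathbb R$ and $c_1>0$.
- It is correctly specified: $m=f(\cdot;\theta_0)$ at an interior point $\theta_0$.
- Near $\theta_0$ it is twice continuously differentiable in $\theta$. The function $f$ and its first two derivatives are dominated there by a function of $x$ with a finite fourth moment.
- Its partial derivatives at $\theta_0$ are linearly independent in $L^2$. Their span is its *tangent space*.
- Its least-squares estimate is consistent for $\theta_0$.

The next result is established in Proof B.2. Its first assertion allows heteroscedastic errors.

**Theorem 1.** *Let $\lambda>0$ and $\operatorname{Var}(y\mid x)>0$ almost surely. Let $z^{(1)}$ and $z^{(2)}$ be the least-squares fits of two regular models with different tangent spaces. Then, on the validation sample,*

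$$P\{\mathrm{KGE}(z^{(2)})>\mathrm{KGE}(z^{(1)})\}\to\tfrac12.\tag{3.6}$$

*Suppose also that $\operatorname{Var}(y\mid x)$ is constant and that the first tangent space has codimension $q$ in the second. Then the corresponding limit for NSE is at most $\frac12(1+1/(4\lambda))^{-q/2}$.*

### 3.3 Selection with a general moment-based loss

Let $W$ be a standard Brownian motion. For $\kappa>1$, define

$$\tau_\kappa=\operatorname*{arg\,min}_{t\ge0}\{t^\kappa+W(t)\},\qquad N_\kappa=n^{(2\kappa-2)/(2\kappa-1)},\tag{3.7}$$

and put $N_1=1$. The minimizer $\tau_\kappa$ is almost surely unique, finite and positive. The law of $\tau_2$ is a one-sided version of the distribution of Chernoff (1964).

We say that the *true size* is $p_0$ if $m=\sum_{j\le p_0}a_jx_j$ with $a_{p_0}\ne0$. Proof B.4 establishes the following classification.

**Theorem 2.** *Assume (D1)–(D3) and a fixed true size $p_0$, and let $L$ be a moment-based loss. Then $P(\hat p\ge p_0)\to1$, and the following hold.*

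*(i) If $h>0$ on $(0,\infty)$ and $h'(0)>0$, then $\hat p=O_p(1)$ and $R(z_{\hat p})=O_p(1/n)$.*

*(ii) Let $h>0$ on $(0,\infty)$ and $h(v)\sim bv^\kappa$ at zero, with $b>0$ and $\kappa>1$. If $\omega>0$ and $J/N_\kappa\to\infty$, then*

$$\frac{\sigma^2\hat p}{N_\kappa}\Rightarrow\Big(\frac\omega b\Big)^{2/(2\kappa-1)}\tau_\kappa,\qquad \frac{nR(z_{\hat p})}{\sigma^2\hat p}\overset{P}\to1.\tag{3.8}$$

*(iii) Let $h(v)=O(v^\kappa)$ at zero, with $\kappa>1$. If $\omega>0$ and $J/N_\kappa\to0$, then*

$$P(\hat p\le tJ)\to\frac2\pi\arcsin\sqrt t,\qquad 0\le t\le1.\tag{3.9}$$

*(iv) Let $h(v)\sim bv^\kappa$ at zero, with $b<0$ and $\kappa\ge1$. If $J/N_\kappa\to\infty$ and $J=o(n)$, then $\hat p/J\overset P\to1$.*

*(v) Let the predictors be Gaussian and $J/n\to\gamma\in(0,1)$, with $\gamma\lambda<1$. Then, uniformly over $p_0\le p\le J$,*

$$R(z_p)=\frac{\sigma^2p}{n-p}+o_p(1),\qquad L(z_p)=\Lambda(\xi_*)+h\Big(\frac{\sigma^2p}{n-p}\Big)+o_p(1).\tag{3.10}$$

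NSE, CCC and the correlation term fall under part (i). KGE falls under it for no value of $\rho$.

### 3.4 The phase transition of the Kling-Gupta efficiency

Specializing Theorem 2 gives our main result (Proof B.4).

**Theorem 3.** *Assume (D1)–(D3) and a fixed true size, and let $\hat p$ maximize validation KGE.*

*(i) If $\rho>1/2$ and $J/n^{2/3}\to\infty$, then*

$$\frac{\hat p}{n^{2/3}}\Rightarrow\frac{c_{\rho,\lambda}}{1-\rho^2}\,\tau_2,\qquad n^{1/3}R(z_{\hat p})\Rightarrow c_{\rho,\lambda}\,\tau_2,\tag{3.11}$$

*where*

$$c_{\rho,\lambda}=\left(\frac{4\rho^2(1-\rho)\sqrt{\lambda+\rho^2}}{2\rho-1}\right)^{2/3}.$$

*(ii) If $\rho=1/2$ and $J/n^{6/7}\to\infty$, then*

$$\frac{\hat p}{n^{6/7}}\Rightarrow\frac43\Big(\frac{1+4\lambda}{16}\Big)^{1/7}\tau_4,\qquad n^{1/7}R(z_{\hat p})\Rightarrow\Big(\frac{1+4\lambda}{16}\Big)^{1/7}\tau_4.\tag{3.12}$$

*(iii) Let $\rho<1/2$. If $J/n^{2/3}\to\infty$ and $J=o(n)$, then $\hat p/J\overset P\to1$. In the Gaussian setting of Theorem 2(v),*

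$$\frac{\hat p}n\overset P\to\min\Big\{\gamma,\frac{v_*}{\sigma^2+v_*}\Big\},\qquad R(z_{\hat p})\overset P\to\min\Big\{\frac{\sigma^2\gamma}{1-\gamma},v_*\Big\}.\tag{3.13}$$

*(iv) For every $\rho\in(0,1)$, if $J=o(n^{2/3})$, then $\hat p/J$ has the arcsine limit (3.9).*

The theorem includes $\lambda=0$. A validation sample that is arbitrarily large relative to the training sample therefore leaves the orders unchanged.

The modified KGE of Kling et al. (2012) replaces $\alpha$ by $\alpha/\beta$. It has the same noise profile and has $\omega>0$, so Theorem 2 gives it the same exponents and threshold.

### 3.5 Regression functions outside the candidate models

The first two laws do not require any coefficient to vanish (Proof B.5).

**Theorem 4.** *Assume (D1)–(D3), and let $m=\sum_{j\ge0}a_jx_j$ in $L^2$ with $\sum_jj^2a_j^2<\infty$. Then parts (i) and (ii) of Theorem 3 hold under their stated conditions on $\rho$ and $J$. If $J/n^{2/3}\to\infty$, the candidate selected by validation NSE has excess error $o_p(n^{-2/3})$.*

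For the cosine basis, the summability condition says that $m$ has a square-integrable derivative. When $\rho>1/2$, further smoothness does not improve the $n^{-1/3}$ rate of KGE validation.

### 3.6 Validation of Kling-Gupta regressions

The Kling-Gupta regression $\tilde z_p$ rescales $z_p$ about its training mean so that its training variance equals that of $y$ (Tyralis and Papacharalampous 2026). Applying this step before validation removes the effect (Proof B.6).

**Theorem 5.** *Assume (D1)–(D3) and a fixed true size. Let $\tilde p$ maximize the validation KGE of $\tilde z_p$ over $1\le p\le J$. Then $\tilde p=O_p(1)$, and the population KGE of $\tilde z_{\tilde p}$ is $\rho-O_p(1/n)$. The same holds if $\tilde p$ is chosen by the validation NSE or CCC of the OLS fits.*

## 4. Applications

We evaluate the formulas for $n=k=3651$, about ten years of daily values in each sample. The numbers are asymptotic approximations for independent data, not simulation results.

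**Table 2.** Scale factors in eq. (3.11). The last two columns multiply $\tau_2$.

| Best attainable NSE, $\rho^2$ | $c_{\rho,1}$ | Selected size | NSE lost |
|---|---|---|---|
| 0.5 | 1.44 | 684 | 0.094 |
| 0.7 | 0.92 | 729 | 0.060 |
| 0.9 | 0.43 | 1024 | 0.028 |

Consider next a correct regular model and an extension with 50 superfluous parameters, under constant error variance. By Theorem 1, NSE prefers the extension with limiting probability below 0.002. KGE prefers it with limiting probability 0.5.

For weak signals the loss of skill does not vanish. In eq. (3.13), if $\gamma\ge1/2$, the population NSE of the selected model tends to $\rho^2-v_*$. This is negative exactly when $\rho^2<2/9$. The test then returns a model with larger squared error than the constant mean, although the true model is a candidate.

## 5. Discussion

### 5.1 Comparison with extant literature

Gupta et al. (2009) noted that optimizing NSE leads to $\alpha=r$. Knoben et al. (2019) examined benchmark values of KGE, and Clark et al. (2021) its sampling uncertainty. The use of added noise as an alternative to variance inflation is familiar in statistical downscaling (von Storch 1999). The rescaled regression also maximizes the concordance coefficient (Kim et al. 2023). None of these works, nor Tyralis and Papacharalampous (2026), derives the behavior of the model selected by validation.

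For squared-error criteria, bounded overfitting among nested models is classical (Shibata 1976; Zhang 1993), and our statements about NSE are included only for comparison. Shao (1993) showed that squared-error cross-validation becomes consistent when the validation fraction tends to one. Theorem 3 shows that this remedy fails for the KGE split-sample test.

The closest technical antecedent is Maillard (2021), who approximated the hold-out criterion in least-squares density estimation by a convex function plus a time-changed Brownian motion. The balance between a parabola and a Brownian motion is that of Chernoff (1964) and Kim and Pollard (1990). Here the parabola appears because KGE cancels the linear complexity penalty. Part of the Brownian term also comes from the training sample, which explains why it persists when $\lambda=0$.

### 5.2 Choosing between NSE and KGE for validation

The results concern the combination of least-squares training with KGE selection. KGE rewards variance, and among OLS fits that already contain the signal, estimation noise is what supplies more of it. In the limit (3.13), the selected model does have a higher KGE than the true regression function. It remains below the value $\rho$ that Theorem 5 attains with a bounded number of predictors.

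A larger weight on the variability term has been considered for calibration to high flows (Mizukami et al. 2019). If such a score is used to select among OLS fits, Table 1 gives $h'(0)<0$ for every $\rho$. By Theorem 2(iv), it then selects essentially the largest candidate whenever $J=o(n)$.

### 5.3 Future work

Streamflow records are serially dependent, and our proofs assume independent observations. Theorems 2–5 also assume errors independent of the input. Equation (3.2) uses neither assumption, but we have not proved the limit laws without them. Multifold cross-validation and early stopping of neural networks also remain open.

## 6. Conclusions

At the true regression function, KGE is insensitive to noise to first order. Under our assumptions, KGE validation therefore shows no limiting preference between two regular correct models. For $\rho\ge1/2$ and sufficiently many nested OLS candidates, it selects a size that grows as a power of $n$. For $\rho<1/2$, in the Gaussian setting with $J$ proportional to $n$, the selected predictor is inconsistent. When a finite true model exists, these effects are avoided by rescaling before validation, or by selecting with NSE and rescaling afterwards.

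## Appendix A. Notation and cited results

**Notation.** Training and validation averages are $\mathbb P_n$ and $\mathbb Q_k$. The norm $\|\cdot\|$ is the $L^2$ norm for functions and the Euclidean norm for vectors, and $\|\cdot\|_F$ is the Frobenius norm. The letter $c$ denotes positive constants that may change. In bounds involving $p$, the factors $O_p(\cdot)$ and $o_p(\cdot)$ are uniform over the stated range.

For $\varphi\in\operatorname{span}\{1,m,\varepsilon\}$, put $\varphi^\circ=\mathbb E[\varphi\mid x]$. For a function $f$ of the input, define

$$\Delta(f,\varphi)=\mathbb Q_k[f\varphi]-\mathbb P_n[f\varphi^\circ].\tag{A.1}$$

This has mean zero for fixed $f$. The training design matrix for $x_0,\dots,x_p$ is $X_p$, and $\Pi_p$ is the projection onto its column space. The vectors of training values of $\varepsilon$ and $m$ are $\boldsymbol\varepsilon$ and $\boldsymbol m$.

**Linear and quadratic forms.** For a fixed vector $\boldsymbol w$ and a fixed symmetric matrix $F$, direct expansion gives

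$$\mathbb E(\boldsymbol w^{\mathsf T}\boldsymbol\varepsilon)^4\le c\|\boldsymbol w\|^4,\qquad \mathbb E\,\boldsymbol\varepsilon^{\mathsf T}F\boldsymbol\varepsilon=\sigma^2\operatorname{tr}F,\qquad \operatorname{Var}(\boldsymbol\varepsilon^{\mathsf T}F\boldsymbol\varepsilon)\le c\|F\|_F^2.\tag{A.2}$$

**Maximal inequality.** Suppose $\mathbb E(Y_j-Y_i)^4\le(\Gamma_j-\Gamma_i)^2$ for $0\le i\le j\le l$, with $\Gamma_j$ nondecreasing. Then $P(\max_j|Y_j-Y_0|\ge t)\le c(\Gamma_l-\Gamma_0)^2/t^4$ (Billingsley 1968, Theorem 12.2). Hence, for fixed vectors $\boldsymbol w_0,\dots,\boldsymbol w_l$ with orthogonal increments,

$$P\Big(\max_j|(\boldsymbol w_j-\boldsymbol w_0)^{\mathsf T}\boldsymbol\varepsilon|\ge t\Big)\le c\|\boldsymbol w_l-\boldsymbol w_0\|^4/t^4.\tag{A.3}$$

**Minimizers.** Suppose processes on an interval converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer. If their minimizers are tight, these converge weakly to the minimizer of the limit (van der Vaart and Wellner 1996, Theorem 3.2.2).

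A continuous Gaussian process whose increments have nonzero variance almost surely has at most one minimizer (Kim and Pollard 1990, Lemma 2.6). By the law of the iterated logarithm, the minimum in eq. (3.7) is attained and strictly negative. The minimizer of $W$ on $[0,1]$ has Lévy's arcsine law.

**The Gaussian design.** After orthonormalization the predictors are independent standard normal variables, which gives (D2). The singular values of an $l\times p$ standard Gaussian matrix with $p\le l$ lie within $\sqrt p+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).

Apply this with $l=n-1$ to the centered sample covariance matrix $\hat\Sigma$, and use

$$G_p=T^{\mathsf T}\operatorname{diag}(1,\hat\Sigma)\,T,\qquad T=\begin{pmatrix}1&\bar{\boldsymbol x}^{\mathsf T}\\0&I\end{pmatrix},\qquad \|\bar{\boldsymbol x}\|^2=\frac pn+o_p(1).$$

The same argument applies to $H_p$. The maximum of $n$ chi-squared variables with $p$ degrees of freedom is $O_p(p+\log n)$. This gives (D3).

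**The cosine design.** Condition (D2) follows from $x_j^2=1+\cos(2\pi jx)$. Since $\sum_{j\le p}x_j^2\le2p+1$, the matrix Chernoff inequality (Tropp 2012) gives

$$P(\|G_p-I\|>t)\le2(p+1)e^{-t^2n/(6p+3)},\qquad 0<t<1.$$

The analogous bound holds for $H_p$, and (D3) follows.

## Appendix B. Proofs

Proofs B.1 and B.3 supply two auxiliary results. The other proofs establish the theorems in order.

**Proof B.1** (Expansion of a moment-based loss)

For a predictor $z=m+e$, put

$$V=\mathbb Q_k e^2,\qquad M(\varphi)=\mathbb Q_k[e\varphi],\qquad |M|=\max_{\varphi\in\{1,m,\varepsilon\}}|M(\varphi)|.$$

With $\bar m=\mathbb Q_km$, the definitions give exactly

$$\xi(z)-\xi(m)=\left(\frac{M(1)}{\bar y},\ \frac{V-M(1)^2+2M(m-\bar m)}{s_y^2},\ \frac{M(y-\bar y)}{s_y^2},\ 0\right).\tag{B.1}$$

Consider any random family of predictors for which $\sup|M|=o_p(1)$ and $\sup V$ is bounded by a constant with probability tending to one. We claim that, uniformly over the family,

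$$L(z)-L(m)=h(V)+M(\psi)+O_p(1)\,(n^{-1/2}+|M|)(n^{-1/2}+|M|+V).\tag{B.2}$$

Finite fourth moments imply that $\bar y-\mu$, $\bar m-\mu$, $s_y^2-1$ and $\xi(m)-\xi_*$ are $O_p(n^{-1/2})$. Put $\nu=\xi(z)-\xi_*-(0,V,0,0)$. By eq. (B.1),

$$\nu=\xi(m)-\xi_*+\big(M(1)/\mu,\ 2M(m-\mu),\ M(y-\mu),\ 0\big)+O_p(1)\{n^{-1/2}(V+|M|)+|M|^2\}.$$

In particular, $\|\nu\|=O_p(1)(n^{-1/2}+|M|)$. The second derivatives of $\Lambda$ are bounded near the compact segment traced by $\xi_*+(0,V,0,0)$. Therefore

$$L(z)=\Lambda(\xi_*)+h(V)+\nabla\Lambda(\xi_*)\cdot\nu+O\big(\|\nu\|(V+\|\nu\|)\big).$$

Subtracting the same expansion for $z=m$ proves eq. (B.2). ∎

**Proof B.2** (Theorem 1, Section 3.2)

First consider one regular model. After a linear change of parameters, its gradient $\zeta$ at $\theta_0$ has orthonormal components. The standard expansion of an M-estimator (van der Vaart 1998, Theorem 5.23) gives

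$$\delta:=\hat\theta-\theta_0=\mathbb P_n[\zeta\varepsilon]+o_p(n^{-1/2}).$$

Let $e=f(\cdot;\hat\theta)-m$, and let $\ddot f$ be the Hessian at $\theta_0$. For every fixed square-integrable $g(x,y)$, Taylor's theorem, dominated convergence and the law of large numbers give

$$\mathbb P_n[eg]=\delta^{\mathsf T}\mathbb P_n[\zeta g]+\tfrac12\delta^{\mathsf T}\mathbb E[\ddot fg]\,\delta+o_p(1/n).\tag{B.3}$$

The same holds with $\mathbb Q_k$ in place of $\mathbb P_n$. Taking $g=\varepsilon$ gives $\mathbb P_n[e\varepsilon]=\|\delta\|^2+o_p(1/n)$. We also have $\mathbb P_ne^2=\|\delta\|^2+o_p(1/n)$ and $V=\|\delta\|^2+o_p(1/n)$.

The fit cannot be improved by changing its offset or scale, so

$$\mathbb P_n[\varepsilon-e]=0,\qquad \mathbb P_n[(m+e)(\varepsilon-e)]=0.$$

Since $\mathbb P_n[e(\varepsilon-e)]=o_p(1/n)$, it follows that $\mathbb P_n[e\varphi^\circ]=\mathbb P_n[\varepsilon\varphi^\circ]+o_p(1/n)$.

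Now apply eq. (B.3) to both terms of $\Delta(e,\varphi)$. The Hessian terms cancel because $\mathbb E[\ddot f\varphi]=\mathbb E[\ddot f\varphi^\circ]$. Hence

$$M(\varphi)=\mathbb P_n[\varepsilon\varphi^\circ]+\Delta(\zeta,\varphi)^{\mathsf T}\mathbb P_n[\zeta\varepsilon]+o_p(1/n).\tag{B.4}$$

The first term is common to both models and the second is $O_p(1/n)$. By eq. (B.1), $\xi(z^{(2)})-\xi(z^{(1)})=O_p(1/n)$. Both vectors tend to $\xi_*$, where only $\Lambda_C$ is nonzero. The mean value theorem gives

$$L_{\rm KG}(z^{(2)})-L_{\rm KG}(z^{(1)})=\Lambda_C\{M^{(2)}(y-\mu)-M^{(1)}(y-\mu)\}+o_p(1/n).$$

From here on, let $\zeta$ be an orthonormal basis of the sum of the two tangent spaces. Let $F_1\ne F_2$ be the matrices of the projections onto those spaces. By the central limit theorem,

$$\sqrt n\,\big(\Delta(\zeta,y-\mu),\ \mathbb P_n[\zeta\varepsilon]\big)\Rightarrow(\boldsymbol U,\boldsymbol Z),$$

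a centered Gaussian pair.

The training part of $\Delta$ depends only on the inputs, so it is uncorrelated with $\mathbb P_n[\zeta\varepsilon]$. Thus $\boldsymbol U$ and $\boldsymbol Z$ are independent. Moreover, $\operatorname{Cov}\boldsymbol Z=\mathbb E[\zeta\zeta^{\mathsf T}\operatorname{Var}(y\mid x)]$ is positive definite, and $\operatorname{Cov}\boldsymbol U\succeq\lambda\operatorname{Cov}\boldsymbol Z$. We obtain

$$n\{L_{\rm KG}(z^{(2)})-L_{\rm KG}(z^{(1)})\}\Rightarrow\Lambda_C\,\boldsymbol U^{\mathsf T}(F_2-F_1)\boldsymbol Z.$$

Given $\boldsymbol U$, the limit is almost surely a nondegenerate centered normal variable. This proves eq. (3.6).

The validation MSE equals $\mathbb Q_k\varepsilon^2+V-2M(\varepsilon)$. Under the additional assumptions, eq. (B.4) shows that $n$ times the difference of the two MSEs converges to

$$\sigma^2(\chi_q^2-2\sqrt\lambda\,\chi_qZ_0),$$

where $Z_0$ is standard normal and independent of the chi variable $\chi_q$. The probability that this is negative is at most

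$$\tfrac12\,\mathbb E e^{-\chi_q^2/(8\lambda)}=\tfrac12\big(1+1/(4\lambda)\big)^{-q/2}.\qquad∎$$

**Proof B.3** (Estimation noise along nested models)

Assume (D1)–(D3). Let $\mathcal G$ be generated by the training inputs and the whole validation sample. We work on the eigenvalue event in (D3). It belongs to $\mathcal G$ and implies $J<n$. The training errors are independent of $\mathcal G$, so eqs. (A.2) and (A.3) apply conditionally.

Let $g_p$ be the OLS fit of the training errors on $x_0,\dots,x_p$. Put

$$S_p=\boldsymbol\varepsilon^{\mathsf T}\Pi_p\boldsymbol\varepsilon=n\,\mathbb P_ng_p^2,\qquad Y_p(\varphi)=\Delta(g_p,\varphi).$$

We prove three statements for deterministic integers $1\le N\le J$, which may depend on $n$.

**(a)** Uniformly in $1\le p\le J$, $S_p=O_p(1)\,p$. With conditional probability at least $1-c/N$, we have $S_p\ge\sigma^2p/4$ for all $N\le p\le J$.

**(b)** Uniformly in $p\le J$,

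$$|Y_p(\varphi)|=O_p(1)\,\frac{\sqrt N}n\max(1,p/N)^{3/4}.$$

**(c)** Let $N\to\infty$, $N=o(n)$ and $TN\le J$ for a fixed $T$. Then $S_{\lfloor Nt\rfloor}/N\to\sigma^2t$ uniformly on $[0,T]$ in probability. Also, in the uniform metric,

$$\frac n{\sqrt N}Y_{\lfloor Nt\rfloor}(\psi)\Rightarrow\sigma\omega W(t).$$

*Proof of (a).* The sequence $S_p$ is nondecreasing. By eq. (A.2), its conditional mean is $\sigma^2(p+1)$ and its conditional variance is at most $c(p+1)$.

For the lower bound, apply Chebyshev's inequality to the events $S_p<\sigma^2p/2$ at the points $p=2^lN\le J$, sum over $l$, and use monotonicity. For the upper bound, apply it at the points $\min(2^l,J)$. The same moment bounds and monotonicity prove the first assertion of (c).

*Proof of (b).* Put $u_j=\Delta(x_j,\varphi)$ and $\boldsymbol u_p=(u_0,\dots,u_p)^{\mathsf T}$. These are $\mathcal G$-measurable, and $\mathbb Eu_j^2\le c/n$ by (D2). The variable

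$$\sum_{l\ge0}2^{-5l/4}\,\frac nN\|\boldsymbol u_{2^lN}\|^2$$

therefore has bounded mean. Hence there is a $\mathcal G$-measurable $U=O_p(1)$ such that

$$\|\boldsymbol u_p\|^2\le U\,\frac Nn\max(1,p/N)^{5/4}\quad\text{for all }p.\tag{B.5}$$

We have

$$Y_p(\varphi)=\boldsymbol w_p^{\mathsf T}\boldsymbol\varepsilon,\qquad \boldsymbol w_p=X_p(X_p^{\mathsf T}X_p)^{-1}\boldsymbol u_p,\qquad \|\boldsymbol w_p\|^2=\frac1n\boldsymbol u_p^{\mathsf T}G_p^{-1}\boldsymbol u_p.\tag{B.6}$$

For $p<p'$, both $X_p^{\mathsf T}\boldsymbol w_p$ and $X_p^{\mathsf T}\boldsymbol w_{p'}$ equal $\boldsymbol u_p$. Thus $\boldsymbol w_p=\Pi_p\boldsymbol w_{p'}$, and the sequence $0,\boldsymbol w_0,\boldsymbol w_1,\dots$ has orthogonal increments. Equations (A.3) and (B.5) give

$$P\Big(\max_{p\le\min(2^lN,J)}n|Y_p|>t\sqrt N\,2^{3l/4}\ \Big|\ \mathcal G\Big)\le cU^2t^{-4}2^{-l/2}.$$

Summing over $l$ proves (b).

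*Proof of (c).* Take $\varphi=\psi$. We first show that, for deterministic $p\to\infty$,

$$n\|\boldsymbol u_p\|^2/p\overset P\to\omega^2.\tag{B.7}$$

Let $\boldsymbol x=(x_0,\dots,x_p)^{\mathsf T}$. For $g\in L^4$, put $\boldsymbol v=\boldsymbol xg-\mathbb E[\boldsymbol xg]$ and $\Sigma_g=\operatorname{Cov}\boldsymbol v$. Splitting according to whether $g^2\le t$ gives

$$\|\Sigma_g\|_F\le\|\mathbb E[\boldsymbol x\boldsymbol x^{\mathsf T}g^2]\|_F\le t\sqrt{p+1}+cp\,\big(\mathbb E[g^4;\,g^2>t]\big)^{1/2}.$$

Since $t$ is arbitrary, $\|\Sigma_g\|_F=o(p)$.

By (D2), $\|\boldsymbol x\|^2/p$ is bounded in $L^2$ and tends to one in probability. By Bessel's inequality, $\|\mathbb E[\boldsymbol xg]\|\le\|g\|$. The same truncation therefore shows that $\|\boldsymbol v\|^2/p\to g^2$ in $L^1$.

For the average $\bar{\boldsymbol v}$ of $l\to\infty$ independent copies,

$$l\|\bar{\boldsymbol v}\|^2=\frac1l\sum_i\|\boldsymbol v_i\|^2+\frac1l\sum_{i\ne i'}\boldsymbol v_i^{\mathsf T}\boldsymbol v_{i'}=p\,\mathbb Eg^2+o_p(p).$$

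Indeed, the second term is centered and has variance at most $2\|\Sigma_g\|_F^2$.

The vector $\boldsymbol u_p$ is the difference of two independent averages of this form, with $(g,l)=(\psi,k)$ and $(\psi^\circ,n)$. Their inner product, multiplied by $n$, is centered with variance at most $(n/k)\|\Sigma_\psi\|_F\|\Sigma_{\psi^\circ}\|_F=o(p^2)$. This proves eq. (B.7).

Equations (B.6) and (B.7), condition (D3) and monotonicity now give

$$\sup_{t\le T}\Big|\frac{n^2}N\|\boldsymbol w_{\lfloor Nt\rfloor}\|^2-\omega^2t\Big|\overset P\to0.\tag{B.8}$$

Every linear combination $\boldsymbol w$ of these vectors lies in the range of $\Pi_{\lfloor NT\rfloor}$. Hence, by (D3),

$$\max_iw_i^2\le\|\boldsymbol w\|^2\max_i(\Pi_{\lfloor NT\rfloor})_{ii}=o_p(1)\|\boldsymbol w\|^2.$$

Lyapunov's theorem, applied conditionally, gives convergence of the finite-dimensional distributions. Orthogonality of the increments and eq. (B.8) identify the limiting covariance as $\sigma^2\omega^2\min(t,t')$.

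Finally, divide $[0,T]$ into intervals of length $\delta$. By eqs. (A.3) and (B.8), the conditional probability that the normalized process oscillates by more than $\eta$ on any of them is at most $c\delta/\eta^4+o_p(1)$. This proves tightness and completes (c). ∎

**Proof B.4** (Theorems 2 and 3, Sections 3.3 and 3.4)

For fixed $p$, the law of large numbers gives $\xi(z_p)\to(1,t_p,t_p,\mu)$, where $t_p=\sum_{j=1}^pa_j^2$. If $p<p_0$, then $0<t_p<\rho^2$, so $L(z_p)-L(z_{p_0})$ has a positive limit. We may therefore restrict attention to $p\ge p_0$.

For these $p$, we have $z_p-m=g_p$, and $\varphi^\circ$ belongs to the fitted span. The quantities of Proof B.1 thus satisfy

$$M_p(\varphi)=\mathbb P_n[\varepsilon\varphi^\circ]+Y_p(\varphi),\qquad K^{-2}S_p/n\le V_p\le K^2S_p/n.$$

By (b) with $N=J$, $\sup_p|M_p|=O_p(n^{-1/2})$. Also, $S_J\le\|\boldsymbol\varepsilon\|^2\le n$ with probability tending to one. Hence eq. (B.2) applies.

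Put $\ell_n=L(m)+\mathbb P_n[\varepsilon\psi^\circ]$, which does not depend on $p$. Using (a), we obtain

$$L(z_p)-\ell_n=h(V_p)+Y_p(\psi)+O_p(1)\big(n^{-1}+pn^{-3/2}\big).\tag{B.9}$$

On any deterministic range $p\le p_n=o(n)$, condition (D3) shows that both $V_p$ and $R(z_p)$ equal $(1+o_p(1))S_p/n$.

*Part (i).* We have $h(v)\ge cv$ on $[0,K^2]$. Fix $N\ge p_0$. Use the lower bound in (a) at this $N$, and use (b) with 1 in place of $N$. With probability at least $1-c/N-o(1)$,

$$n\{L(z_p)-L(z_{p_0})\}\ge cp-O_p(1)\,p^{3/4},\qquad N\le p\le J.$$

Since $N$ is arbitrary, $\hat p=O_p(1)$. Then $R(z_{\hat p})\le KS_{\hat p}/n=O_p(1/n)$.

This argument, including the exclusion of $p<p_0$, applies to any random index $\hat p$ with

$$L(z_{\hat p})\le L(z_{p_0})+O_p(1/n).\tag{B.10}$$

*Part (ii).* Take $N=\lfloor N_\kappa\rfloor$, so that $(N/n)^\kappa\sim\sqrt N/n$. Define

$$\mathcal Z_n(t)=\frac n{\sqrt N}\big\{L(z_{\max(p_0,\lfloor Nt\rfloor)})-\ell_n\big\}.$$

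On compact sets, the normalized remainder in eq. (B.9) is $O_p(N^{-1/2}+\sqrt{N/n})$. Statement (c) gives

$$\mathcal Z_n(t)\Rightarrow b\sigma^{2\kappa}t^\kappa+\sigma\omega W(t).\tag{B.11}$$

For tightness of the minimizer, use $h(v)\ge cv^\kappa$ on $[0,K^2]$ and $pn^{-3/2}\le\sqrt p/n$. Together with (a) and (b), these show that, with probability tending to one,

$$\mathcal Z_n(t)\ge ct^\kappa-O_p(1)\,t^{3/4},\qquad 1\le t\le J/N.$$

Since $\mathcal Z_n(0)=o_p(1)$, the ratio $\hat p/N$ is tight. It therefore converges to the minimizer of the limit in eq. (B.11). By Brownian scaling, this minimizer has the law of $\sigma^{-2}(\omega/b)^{2/(2\kappa-1)}\tau_\kappa$. It is almost surely positive, so the first assertion of (c) gives the statement about $R$.

*Part (iii).* Use the same normalization with $N=J$ and $t\in[0,1]$. The normalized term $h(V_p)$ is $O_p((J/N_\kappa)^{\kappa-1/2})=o_p(1)$. The limit process is $\sigma\omega W$, and the arcsine law follows.

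*Part (iv).* Here $\sqrt J/n=o((J/n)^\kappa)$. Dividing eq. (B.9) by $(J/n)^\kappa$ gives uniform convergence to $b\sigma^{2\kappa}t^\kappa$, where $t=p/J$. Its unique minimizer on $[0,1]$ is 1.

*Part (v).* First let $p/n\to t\in(0,\gamma]$. We have

$$R(z_p)=\boldsymbol\varepsilon^{\mathsf T}X_p(X_p^{\mathsf T}X_p)^{-2}X_p^{\mathsf T}\boldsymbol\varepsilon.$$

By eq. (A.2), this equals $\sigma^2\operatorname{tr}(X_p^{\mathsf T}X_p)^{-1}+o_p(1)$. The diagonal entry for the intercept is at most $K/n$. Each of the other $p$ diagonal entries has the law of $1/\chi^2_{n-p}$, and $n/\chi^2_{n-p}\to1/(1-t)$ in $L^1$. Hence $R(z_p)\to\sigma^2t/(1-t)$ in probability.

Given the training sample, $g_p(x)$ is Gaussian with second moment $R(z_p)$. Chebyshev's inequality therefore gives $V_p-R(z_p)=o_p(1)$.

For $p<p'$, both $\|g_{p'}-g_p\|^2$ and $\mathbb Q_k(g_{p'}-g_p)^2$ are at most $K^2(S_{p'}-S_p)/n$. Also, $S_p/n-\sigma^2p/n\to0$ uniformly, by eq. (A.2) and monotonicity. Convergence on arbitrarily fine finite grids thus implies uniform convergence. Equation (B.9) then gives eq. (3.10).

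*Theorem 3.* For parts (i) and (ii), substitute eq. (3.5) into eq. (3.8), with $(\kappa,b)=(2,(2\rho-1)/(2\rho^3))$ and $(4,4)$, respectively. Part (iii) follows from Theorem 2(iv) and (v), because $h$ strictly decreases up to $v_*$ and strictly increases afterwards. Part (iv) follows from Theorem 2(iii), because $h(v)=O(v^2)$ for every $\rho$. ∎

**Proof B.5** (Theorem 4, Section 3.5)

Put

$$m_{>p}=\sum_{j>p}a_jx_j,\qquad B_p=\|m_{>p}\|^2,\qquad \eta_p^2=\sum_{j>p}j^2a_j^2.$$

Then $\eta_p\downarrow0$, $B_p\le\eta_p^2/p^2$ and $\sum_{j>p}|a_j|\le\eta_p/\sqrt p$.

Choose integers $q\to\infty$ with $q=o(n^{1/3})$ and $\eta_q/q=o(n^{-1/3})$. This is possible by letting $q/n^{1/3}$ tend to zero slowly enough. Each of $q/n$, $B_q$ and $\eta_q/\sqrt{nq}$ is then $o(n^{-2/3})$.

*Step 1: the approximation error.* Let $f_p$ be the OLS fit of $m_{>p}$, and put $d_p=f_p-m_{>p}$. Then $z_p-m=g_p+d_p$.

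Split $m_{>p}$ at the index $J$. Apply (D3) to the part with indices at most $J$, and Markov's inequality to $m_{>J}$. Since $\mathbb P_nf_p^2\le\mathbb P_nm_{>p}^2$, this gives

$$\|f_p\|^2+\|d_p\|^2+\mathbb P_nd_p^2+\mathbb Q_kd_p^2=O_p(1)\,B_p.\tag{B.12}$$

The same split, with $(a-b)^2\ge a^2/2-b^2$ and $B_J=o(1/n)$, gives

$$\mathbb P_nd_p^2\ge\frac{B_p}{2K}-o_p(1/n),\qquad V_p\ge\frac{R(z_p)}{2K}-o_p(1/n).\tag{B.13}$$

The vector of training values of $d_p$ is $-(I-\Pi_p)\boldsymbol m$. Consequently,

$$\mathbb P_n[z_p-m]=\mathbb P_n\varepsilon,\qquad \mathbb P_n[(z_p-m)m]=\mathbb P_n[\varepsilon m]+\mathbb P_n[\varepsilon d_p]-\mathbb P_nd_p^2.$$

Let $c_\varphi$ be the coefficient of $m$ in $\varphi^\circ$. Then

$$M_p(\varphi)=\mathbb P_n[\varepsilon\varphi^\circ]+Y_p(\varphi)-c_\varphi\mathbb P_nd_p^2+\mathcal E_p,\tag{B.14}$$

where $\mathcal E_p=\Delta(f_p,\varphi)-\Delta(m_{>p},\varphi)+c_\varphi\mathbb P_n[\varepsilon d_p]$.

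*Step 2: the remainder.* We bound the three terms of $\mathcal E_p$ in turn.

The first is at most $\|\boldsymbol u_p\|\|f_p\|$ in absolute value. Use eq. (B.12) and eq. (B.5) with $N=q$. The bound is $O_p(1)\sqrt{qB_p/n}$ for $p\le q$ and $O_p(\eta_q/\sqrt{nq})$ for $p>q$.

For the second,

$$|\Delta(m_{>p},\varphi)|=\Big|\sum_{j>p}a_ju_j\Big|\le\sqrt{B_p}\,\|\boldsymbol u_q\|+\sum_{j>q}|a_j||u_j|.$$

The last sum has expectation at most $c\eta_q/\sqrt{nq}$.

For the third, the vectors $(I-\Pi_p)\boldsymbol m$ are $\mathcal G$-measurable and have orthogonal increments. Equations (A.2), (A.3) and (B.12) give

$$\max_{p\ge q}|\mathbb P_n[\varepsilon d_p]|=O_p\big(\sqrt{B_q/n}\big).$$

For $p<q$, the Cauchy-Schwarz inequality gives

$$|\mathbb P_n[\varepsilon(d_p-d_q)]|\le\big(S_q\,\mathbb P_nd_p^2/n\big)^{1/2}=O_p(1)\sqrt{qB_p/n}.$$

Altogether, $|\mathcal E_p|\le O_p(1)\sqrt{qB_p/n}+o_p(n^{-2/3})$. By the inequality of arithmetic and geometric means, for every fixed $\delta>0$,

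$$|\mathcal E_p|\le\delta B_p+o_p(n^{-2/3}),\qquad 1\le p\le J.\tag{B.15}$$

*Step 3: selection by KGE.* If some $B_p$ vanishes, Theorem 3 applies, so assume that none does. The preceding bounds give

$$|M_p|=O_p(1)(n^{-1/2}+B_p),\qquad V_p\le2K^2S_p/n+O_p(1)B_p.$$

Thus eq. (B.2) applies on any range $p\ge p_1$ with $p_1\to\infty$. In particular, $L(z_q)\to\Lambda(\xi_*)$.

Each fixed candidate has a strictly larger limiting loss. Hence there is a deterministic $p_1\to\infty$, with $p_1<\sqrt n$, such that $P(\hat p<p_1)\to0$.

For $p\ge p_1$, boundedness of $pB_p$ shows that the remainder in eq. (B.2) is

$$O_p(1)(n^{-1}+pn^{-3/2})+o_p(1)B_p.$$

For KGE, $c_\psi=\Lambda_C<0$. Combining eqs. (B.12)–(B.15), with $\delta=|\Lambda_C|/(4K)$, yields

$$L(z_p)-\ell_n=h(V_p)+Y_p(\psi)+\Theta_p+O_p(1)\,pn^{-3/2}+o_p(n^{-2/3}),\tag{B.16}$$

where $0\le\Theta_p\le O_p(1)B_p$.

For $p\ge\sqrt n$, we have $B_p=o(1/n)$, so $\Theta_p$ is negligible. By (a) and eq. (B.12), also $V_p=(1+o_p(1))\mathbb Q_kg_p^2$ and $R(z_p)=(1+o_p(1))\|g_p\|^2$. Since $n^{-2/3}\le\sqrt{N_\kappa}/n$ for $\kappa\in\{2,4\}$, the proof of Theorem 2(ii) applies on this range. The normalized minimum there converges to an almost surely negative variable.

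For $p_1\le p<\sqrt n$, both $h(V_p)$ and $\Theta_p$ are nonnegative, and (b) gives $Y_p(\psi)=O_p(n^{-3/4})$. The normalized loss on this range is therefore at least $-o_p(1)$. Thus $P(\hat p\ge\sqrt n)\to1$, and eqs. (3.11) and (3.12) follow.

*Step 4: selection by NSE.* This rule minimizes $V_p-2M_p(\varepsilon)$, where $M_p(\varepsilon)=Y_p(\varepsilon)+\mathcal E_p$. Note that $R(z_p)\ge B_p$. By (a) and eq. (B.12), with probability tending to one and for all $p\ge q$,

$$\frac{\sigma^2p}{4Kn}\le\|g_p\|^2\le2R(z_p)+2\|d_p\|^2=O_p(1)R(z_p).$$

Statement (b) with $N=q$ now gives, for all $p\le J$,

$$|Y_p(\varepsilon)|\le O_p(q^{-1/2})\frac{\max(p,q)}n\le o_p(1)R(z_p)+o_p(n^{-2/3}).$$

By eqs. (B.13) and (B.15), with $\delta=1/(16K)$,

$$V_p-2M_p(\varepsilon)\ge\frac{R(z_p)}{4K}-o_p(n^{-2/3}).$$

At $p=q$, the left side is $o_p(n^{-2/3})$. The minimizer therefore has excess error $o_p(n^{-2/3})$. ∎

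**Proof B.6** (Theorem 5, Section 3.6)

The predictor $\tilde z_p$ is an increasing affine function of $z_p$, so the two have the same validation correlation $r_p$. Hence $L_{\rm KG}(\tilde z_p)\ge(1-r_p)^2$ for every $p$.

For fixed $p\ge p_0$, the training mean and variance of $\tilde z_p$ equal those of $y$. By the finite fourth moments, its ratios $\alpha$ and $\beta$ are $1+O_p(n^{-1/2})$, both on the validation sample and in the population. Therefore

$$(1-r_{\tilde p})^2\le L_{\rm KG}(\tilde z_{\tilde p})\le L_{\rm KG}(\tilde z_{p_0})=(1-r_{p_0})^2+O_p(1/n).$$

This is eq. (B.10) for the loss $(1-r)^2$, which satisfies the hypotheses of Theorem 2(i). It follows that $\tilde p=O_p(1)$ and $P(\tilde p\ge p_0)\to1$. For selection by NSE or CCC, these two facts follow directly from Theorem 2.

For fixed $p\ge p_0$, the population correlation of $\tilde z_p$ with $y$ is $\rho\cos\vartheta$. Here $\vartheta$ is the $L^2$ angle between the centered versions of $z_p$ and $m$. Since $\|z_p-m\|=O_p(n^{-1/2})$, this correlation is $\rho-O_p(1/n)$.

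The population Kling-Gupta loss is thus $(1-\rho)^2+O_p(1/n)$. Because $\rho<1$, the population KGE is $\rho-O_p(1/n)$. Tightness of $\tilde p$ extends this bound to the selected model. ∎
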